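\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Event-Triggered Practical Fixed-Time Control Under Unknown Drift:
Arbitrary Accuracy and, for Constant Input Matrices,
Order-Optimal Dwell Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vu, Bach, and Doan showed that event-triggered integral reinforcement
learning drives a control-affine plant with unknown drift, in fixed time,
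to a residual set that depends on the identification and critic errors.
This paper removes that dependence for the state and determines what limits
its accuracy. We keep their feasibility condition, known input matrix, and
exact state measurements. We use a Lipschitz bound on the drift and initial
states in a sublevel set inside the operating region. A corrected
implementation of the learned policy then reaches any prescribed
neighborhood of the origin in fixed time, with a positive dwell time $\tau$.
If the input matrix has constant rank near the origin, a terminal stage
with bounded inputs makes the state tend to zero. For small $\tau$, the
residual after the deadline is at most $\exp(-c\tau^{-1}\log\tau^{-1})$ for
Lipschitz drifts and $\exp(-e^{c/\tau})$ for $C^2$ drifts. For constant
input matrices in dimension at least two, no deterministic controller that
learns from its own trajectory improves these worst-case rates except in
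the constant $c$. In that setting, exact convergence by a deadline cannot
be guaranteed without Zeno behavior.
\end{abstract}

\section{Introduction}

A controller that acts through a network can change its command only so
often. If the plant is poorly modeled and must be regulated by a deadline,
three specifications compete: the deadline $T$, the accuracy $\epsilon$
required from then on, and the dwell time $\tau$, which is the least time
allowed between input updates. Fixed-time stability gives deadlines that do
not depend on the initial state \cite{Polyakov}, and event triggering
reduces the number of updates \cite{Tabuada}. A designer also needs to know
which triples $(T,\epsilon,\tau)$ are feasible.

Integral reinforcement learning (IRL) with experience replay learns value
functions without a drift model \cite{Modares}, and suitable learning laws
make the critic converge by a preassigned time \cite{Kokolakis}. Vu, Bach,
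and Doan \cite{VBD} joined these ideas to a least-squares identifier, an
inverse-optimal cost, and an event trigger. Their main result
\cite[Thm.~2]{VBD} is an inequality
\begin{equation}\label{eq:old}
\dot{\mathcal J}\le-(1-\sigma)
\bigl(C_1\mathcal J^{p_1}+C_2\mathcal J^{p_2}\bigr)+\Delta_T,
\qquad 0<p_1<1<p_2,
\end{equation}
for a composite state--critic function $\mathcal J$. A separate lemma
excludes Zeno behavior. The constant $\Delta_T$ constructed there is a sum
that includes the identification error, the critic error, the triggering
margin, and one of the decay gains. It therefore stays away from zero
however often the input is updated.

Other work treats neighboring questions. Vu added online identification and
an assignable deadline \cite{VuP,VuF}. Those designs are not
event-triggered, and their bounds again contain approximation residuals.
Wang \emph{et al.} gave a Zeno-free inverse-optimal design that brings
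integrator chains to a neighborhood of the origin in finite time
\cite{Wang}. Yu and Hao showed that finite-time convergence can conflict
with Zeno-free triggering \cite{YuHao}. Xue and Guo studied when
sampled-data feedback can stabilize a plant with Lipschitz uncertainty
\cite{XueGuo}, and Abdel Aal \emph{et al.} derived accuracy limits from a
budget on the feedback gain \cite{AbdelAal}.

None of these results gives the best residual attainable with a given
deadline and dwell time when the drift is unknown. A recent survey lists
the dependence of the dwell time on the deadline and the accuracy as an
open problem \cite{Bingol}.

This paper makes three contributions, all for exact state measurements and
a known bound on the drift class. First, under the feasibility condition of
\cite{VBD}, Theorem~\ref{thm:outer} gives an arbitrary state residual in
fixed time from a sublevel set, whatever the identification and critic
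errors are. Second, if the input matrix has constant rank near the origin,
Theorem~\ref{thm:main} gives convergence to zero and a residual that is
superexponentially small in $1/\tau$, or doubly exponentially small for
$C^2$ drifts. This rank condition and feasibility together imply full
actuation at the origin. Third, for constant input matrices in dimension at
least two, Theorems~\ref{thm:lower} and~\ref{thm:zeno} give converses for
all deterministic controllers that learn from their own trajectory. In that
case the largest dwell time compatible with accuracy $\epsilon\to0$ has
order
\[
\frac{T\log\log(1/\epsilon)}{\log(1/\epsilon)}
\quad\text{for Lipschitz drifts},\qquad
\frac{T}{\log\log(1/\epsilon)}
\quad\text{for $C^s$ drifts, $s\ge2$ a fixed integer}.
\]

Several ingredients are borrowed. Theorem~\ref{thm:outer} combines
minimum-norm feedback \cite{FK}, time-delay estimation \cite{YI},
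triggering on the Lyapunov derivative \cite{Marchand}, and the usual
sample-and-hold argument \cite{CLSS}. Cycles of probing and control appear
in \cite{Ornik,Meng}, and triggered batch identification in \cite{KK}. Our
terminal stage is an analogue of the finite-difference Newton method
\cite{OR}. The converses use a resisting oracle in the sense of \cite{NY}.
Their main difficulty is that the controller knows the drift along every
arc it has traversed and may try to reuse those arcs.
Lemma~\ref{lem:rigid} limits such reuse.

\section{Problem Formulation and Data-Driven Drift Estimation}

\subsection{Problem Formulation}

The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
with $g$ known and $f$ unknown. As in \cite{VBD}, the state is monitored
continuously and without noise, and an event is an update of the input. We
write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator norms.

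Let $\F_1(L)$ be the class of $L$-Lipschitz maps $f:\R^n\to\R^n$ with
$f(0)=0$. For an integer $s\ge2$, let $\F_s(L)$ be the class of $C^s$ maps
with $f(0)=0$ and $\|D^jf\|\le L$ for $1\le j\le s$. These classes decrease
with $s$.

\begin{definition}[Causal controller]\label{def:causal}
Fix $x(0)$ and a class of drifts. A causal controller assigns
deterministically to each drift a finite or infinite sequence $(t_k,u_k)$
with $0=t_0<t_1<\cdots$. The value $u_k$ is held until the next update, or
forever if there is none. If another drift in the class agrees with $f$ on
a neighborhood of the arc $x([0,t_k])$ produced under $f$, it must receive
the same pairs $(t_j,u_j)$ for $j\le k$. The controller has dwell time
$\tau$ if always $t_{k+1}-t_k\ge\tau$. It is Zeno-free if the $t_k$ never
accumulate at a finite time.
\end{definition}

The definition allows unbounded inputs, unlimited computation, and exact
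knowledge of $f$ and its derivatives along the past trajectory.

\begin{assumption}\label{as:plant}
The set $\Omega$ is compact with $0\in\operatorname{int}\Omega$, the map
$g$ is Lipschitz near $\Omega$, and $f\in\F_1(L)$ for a known $L>0$.
\end{assumption}

Our controllers keep the state in $\Omega$, so only $f|_\Omega$ matters for
them. Every drift allowed in \cite{VBD} agrees on $\Omega$ with a member of
some $\F_1(L)$.

\begin{assumption}[Feasibility, {\cite[Assumption~3]{VBD}}]\label{as:feas}
The function $V$ is $C^1$ near $\Omega$ and positive definite on $\Omega$,
$R=R^\top\succ0$, and
$D_V:=\nabla V^\top gR^{-1}g^\top\nabla V>0$ on $\Omega\setminus\{0\}$.
\end{assumption}

Initial states lie in $X_0=\{x\in\Omega:V(x)\le c_0\}$, where
$0<c_0<\min_{\partial\Omega}V$. This lets us prove, rather than assume,
that the state remains in $\Omega$. The desired decay is $\dot V=-\psi(V)$,
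where $\psi(v)=av^\mu+bv^\nu$, $a,b>0$, and $0<\mu<1<\nu$. Fix
$\sigma\in(0,1)$. Splitting the integral at $v=1$ gives the familiar bound
\cite{Polyakov}
\begin{equation}\label{eq:Tsigma}
\frac1{1-\sigma}\int_0^\infty\frac{dv}{\psi(v)}\le
T_\sigma:=\frac1{1-\sigma}
\Bigl[\frac1{a(1-\mu)}+\frac1{b(\nu-1)}\Bigr].
\end{equation}

The terminal stage needs one more condition.

\begin{assumption}\label{as:rank}
The rank of $g$ is constant near the origin.
\end{assumption}

\begin{lemma}[Full actuation]\label{lem:rank}
Under Assumptions~\ref{as:plant}--\ref{as:rank}, the matrix $B:=g(0)$ has
rank $n$. Hence its pseudoinverse satisfies $BB^\dagger=I$.
\end{lemma}

\begin{proof}
Otherwise choose $0\ne w_0\in\ker B^\top$. By constancy of the rank,
$w(x)=(I-g(x)g(x)^\dagger)w_0$ is continuous and nonzero on a small closed
ball about the origin, and $g^\top w=0$. On its boundary,
$g^\top(t\nabla V+(1-t)w)=tg^\top\nabla V\ne0$ for $0<t\le1$. Thus
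$\nabla V$ has the same Brouwer degree as $w$, namely $0$. But the gradient
of a $C^1$ function has index $1$ at an isolated critical point that is a
local minimum \cite{Amann}.
\end{proof}

\subsection{The Learned Policy}

The policy of \cite{VBD} is
$-\frac12R^{-1}[L_1^\top+g^\top(\nabla\phi_c)^\top\hat W]$. Here $L_1$ is a
cost coefficient built from the identified drift, $\phi_c$ is the critic
basis, and $\hat W$ estimates the ideal weight $W^*$. Let $\hat u(t)$ be
this signal, clipped to a chosen ball $|u|\le\bar u$. Our results on the
state use only $|\hat u(t)|\le\bar u$. The following result is needed only
for comparison with \eqref{eq:old}.

\begin{lemma}[Critic convergence, {\cite[Thm.~1]{VBD}}]\label{lem:critic}
Let $\zeta_0(t)$ be the current normalized Bellman regressor and
$\zeta_1,\dots,\zeta_M$ the recorded ones. Write $\tilde W=\hat W-W^*$, and
let the Bellman errors be $e_j=\tilde W^\top\zeta_j-\varepsilon_j$. Suppose
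that $|\varepsilon_j|\le\bar\varepsilon$,
$\sum_{j=1}^M\zeta_j\zeta_j^\top\succ0$, and
\[
\dot{\hat W}=-\Gamma\sum_{j=0}^M\zeta_j
\bigl(k_1|e_j|^\mu+k_2|e_j|^\nu\bigr)\sgn e_j,
\qquad \Gamma=\Gamma^\top\succ0,\quad k_1,k_2>0.
\]
Then $V_W:=\frac12\tilde W^\top\Gamma^{-1}\tilde W\le v_W$ for $t\ge T_W$.
The constants $v_W,T_W$ depend only on the gains, the exponents, the
recorded regressors, and $\bar\varepsilon$. If $\bar\varepsilon=0$, then
$v_W=0$.
\end{lemma}

\subsection{Integral Estimation of the Current Drift}

For $t\ge\tau$, the measured data determine
\[
\bar f(t):=\frac1\tau\Bigl[x(t)-x(t-\tau)-\int_{t-\tau}^tg(x)u\,dt'\Bigr]
=\frac1\tau\int_{t-\tau}^tf(x(t'))\,dt'.
\]
If $x\in\Omega$ and $|\dot x|\le S$ on this window, then
\begin{equation}\label{eq:fbar}
|\bar f(t)|\le F:=L\max_\Omega|x|,\qquad
|\bar f(t)-f(x(t))|\le LS\tau.
\end{equation}
No basis functions or excitation are involved.

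\section{Event-Triggered Fixed-Time Learning Control and Its Limits}

\subsection{Event-Triggered Implementation and Composite Stability}

Define the true and estimated normalized decay rates
\[
\Theta(x,u)=\frac{\nabla V^\top(f+gu)}{\psi(V)},\qquad
\hat\Theta(t,u)=\frac{\nabla V^\top(\bar f(t)+gu)}{\psi(V)}\bigg|_{x=x(t)}.
\]
Choose $\delta\in(0,c_0]$, and set $u_0=0$ and $t_1=\tau$. For $k\ge1$,
call $t_k$ and the interval it starts \emph{active} if
$V(x(t_k))>\delta/2$. In that case, with all quantities in \eqref{eq:uk}
evaluated at $t_k$, set
\begin{align}
u_k&=\hat u-\frac{\psi(V)\max\{0,\hat\Theta(t_k,\hat u)+1-\sigma/4\}}{D_V}
R^{-1}g^\top\nabla V,\label{eq:uk}\\
t_{k+1}&=\inf\{t\ge t_k+\tau:\ \hat\Theta(t,u_k)\ge-1+3\sigma/4
\ \text{ or }\ V(x(t))\le\delta/2\}.\label{eq:trig}
\end{align}
Thus $u_k$ is the input nearest to $\hat u$, in the $R$-norm, that
satisfies $\hat\Theta(t_k,u_k)\le-1+\sigma/4$. Otherwise call $t_k$
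\emph{idle}, and set $u_k=0$ and
$t_{k+1}=\inf\{t\ge t_k+\tau:V(x(t))\ge\delta\}$.

\begin{theorem}[Arbitrary accuracy in fixed time]\label{thm:outer}
Let Assumptions~\ref{as:plant} and~\ref{as:feas} hold. For every
$\delta\in(0,c_0]$ there are $\tau_0,U,N_0>0$ such that the following holds
for all $0<\tau\le\tau_0$, $f\in\F_1(L)$, $x(0)\in X_0$, and
$|\hat u|\le\bar u$. The solution stays in $\Omega$ for all time,
$|u|\le U$, and $t_{k+1}-t_k\ge\tau$. On every active interval,
\begin{equation}\label{eq:decay}
\dot V\le-(1-\sigma)(aV^\mu+bV^\nu).
\end{equation}
The first idle instant $t_*$ satisfies $t_*\le T_\sigma$ and is preceded by
at most $N_0$ updates. Moreover, $V(x(t))\le\delta$ for all $t\ge t_*$.
\end{theorem}

\begin{proof}
Fix $c_1\in(c_0,\min_{\partial\Omega}V)$ and let
$\mathcal A=\{x\in\Omega:\delta/4\le V\le c_1\}$. The function $D_V$ has a
positive minimum on $\mathcal A$. Hence \eqref{eq:uk} is bounded by a
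constant $U$ whenever $x(t_k)\in\mathcal A$ and $|\bar f|\le F$. Put
$S=F+U\max_\Omega\|g\|$ and $G=\max_\Omega|\nabla V|$.

The functions $\Theta(\cdot,u)$, for $|u|\le U$ and $f\in\F_1(L)$, are
uniformly equicontinuous on $\mathcal A$. Choose $\tau_A>0$ so that they
vary by at most $\sigma/8$ over distances up to $S\tau_A$, and so that
$GS\tau_A<\min\{\delta/4,c_1-c_0\}$. Then choose $\tau_0\le\tau_A$ with
\[
GLS\tau_0\le\frac\sigma8\,\psi(\delta/4),\qquad
\tau_0\le\int_0^{\delta/4}\frac{dv}{\psi(v)}.
\]

Work on the maximal interval on which $V<c_1$. There $x\in\Omega$ and
$|\dot x|\le S$. On an active interval, $V$ falls by less than $\delta/4$
during the first $\tau$ time units, and afterwards $V\le\delta/2$ ends the
interval. So $x\in\mathcal A$, and \eqref{eq:fbar} gives
$|\hat\Theta-\Theta|\le\sigma/8$. For times $t\le t_k+\tau_A$ in the
interval,
\[
\hat\Theta(t,u_k)\le\hat\Theta(t_k,u_k)+3\sigma/8\le-1+5\sigma/8.
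\]
The first condition in \eqref{eq:trig} therefore cannot hold before
$t_k+\tau_A$. It follows that $\hat\Theta\le-1+3\sigma/4$ on the whole
interval, which gives \eqref{eq:decay}.

On an idle interval, $V$ rises by less than $\delta/4$ during the first
$\tau$ time units, and afterwards $V\ge\delta$ ends the interval. So
$V\le\delta$ there. On $[0,\tau]$ we have $V\le c_0+GS\tau<c_1$. This bound
therefore persists, and the maximal interval is $[0,\infty)$. Likewise
$V\le\delta$ from $t_*$ on.

On $[\tau,t_*)$, inequality \eqref{eq:decay} holds and $V\ge\delta/4$.
Hence
$t_*\le\tau+(1-\sigma)^{-1}\int_{\delta/4}^\infty dv/\psi(v)\le T_\sigma$
by \eqref{eq:Tsigma}. Every active interval before $t_*$, except the last,
has length at least $\tau_A$. So $N_0=2+T_\sigma/\tau_A$ suffices.
\end{proof}

The function in \eqref{eq:old} is
$\mathcal J=V+\eta_0\int_{t-T_I}^tV\,dt'+\lambda_WV_W$, with a window $T_I$
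and weights $\eta_0,\lambda_W>0$. Adding the bounds on its three terms
gives the following.

\begin{corollary}[Composite bound]\label{cor:comp}
In Theorem~\ref{thm:outer}, suppose that the hypotheses of
Lemma~\ref{lem:critic} hold along the closed loop. Then
\[
\mathcal J(t)\le(1+\eta_0T_I)\delta+\lambda_Wv_W
\qquad\text{for }t\ge\max\{T_\sigma+T_I,\,T_W\}.
\]
\end{corollary}

Since $\delta$ is arbitrary, only the critic's own approximation error
remains. Note also that $u_k=\hat u(t_k)$ at each active instant with
$\Theta(x(t_k),\hat u(t_k))\le-1+\sigma/8$. A learned input that nearly
achieves the desired decay on the true plant is thus applied unchanged.

\subsection{Terminal Identification and Steering}

Now let Assumption~\ref{as:rank} hold. A \emph{cycle} starts from a state
$x$ with $r=|x|>0$. It consists of $q$ holds of length
$h=\max\{\tau,\sqrt r\}$, where $q\in\{1,n+1\}$ is fixed in advance.

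If $q=n+1$, the first $n$ holds probe the plant. Complete $o_1=x/r$ to an
orthonormal basis, and put $\pi_0=x$ and $\pi_j=ro_j$. During hold $j$,
apply $u=B^\dagger(\pi_j-\pi_{j-1})/h$ and record
\[
y_j=x_{\rm end}-x_{\rm start}-\int g(x)u\,dt,\qquad \phi_j=\int x\,dt.
\]
With $Y=[y_1\cdots y_n]$ and $\Phi=[\phi_1\cdots\phi_n]$, set
$\hat A=Y\Phi^{-1}$. This is the integral identifier of \cite{VBD}, with a
linear basis and with data taken at the current scale. If $q=1$, there is
no probing and $\hat A=0$.

In both cases the last hold, starting from the current state $\xi_0$,
applies
\begin{equation}\label{eq:steer}
u=-B^\dagger\Bigl(\int_0^he^{-\hat At}dt\Bigr)^{-1}\xi_0.
\end{equation}

\begin{lemma}[One cycle]\label{lem:cycle}
Under Assumptions~\ref{as:plant}--\ref{as:rank} there are $C_*\ge1$ and
$h_0\in(0,1]$, depending only on $n,L,g,\Omega$, such that every cycle with
$h\le h_0$ is well defined and satisfies $x\in\Omega$, $|x|\le2r$, and
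$|u|\le C_*h$. Its final radius satisfies $r^+\le C_*hr$. If $q=n+1$ and
$f\in\F_2(L)$, then also $r^+\le C_*r^2$.
\end{lemma}

\begin{proof}
Implied constants depend only on $n,L,g,\Omega$. Take $h_0$ so small that
$\Omega$ contains the ball of radius $2h_0^2$, and recall that $r\le h^2$.
As long as $|x|\le2r$ and $u=O(r/h)$,
\begin{equation}\label{eq:small}
f(x)=O(r),\qquad (g(x)-B)u=O(r^2/h),\qquad \dot x=Bu+O(r).
\end{equation}
During probing, $x$ therefore follows the polygon through
$\pi_0,\dots,\pi_n$ with error $O(hr)$. For small $h_0$ this gives
$|x|\le5r/4$, so the proviso $|x|\le2r$ does not fail.

We obtain $\phi_j=h(\pi_{j-1}+\pi_j)/2+O(h^2r)$. In the basis $(o_j)$, the
vectors $(\pi_{j-1}+\pi_j)/(2r)$ form a fixed triangular matrix with
diagonal $(1,\frac12,\dots,\frac12)$. Hence $\Phi^{-1}=O(1/(hr))$ for small
$h_0$. Since $y_j=\int f(x)\,dt=O(hr)$, we have $\hat A=O(1)$. If
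$f\in\F_2(L)$ and $A=Df(0)$, then $f(x)-Ax=O(r^2)$ for $|x|\le 2r$. So
$Y-A\Phi=O(hr^2)$ and $\hat A-A=O(r)$.

In the last hold, $\int_0^he^{-\hat At}dt=h(I+O(h))$. Thus $u=O(r/h)$ and
$Bu=-\xi_0/h+O(r)$. By \eqref{eq:small}, $x$ follows the segment from
$\xi_0$ to $0$ with error $O(hr)$. This proves $|x|\le2r$ and $r^+=O(hr)$.
The input bound follows from $r/h\le h$.

For the last claim, the solution of $\dot\xi=\hat A\xi+Bu$ from $\xi_0$
satisfies $\xi(h)=0$ by \eqref{eq:steer}. Also
\[
\tfrac d{dt}(x-\xi)=\hat A(x-\xi)+(f(x)-\hat Ax)+(g(x)-B)u
=\hat A(x-\xi)+O(r^2/h).
\]
Gronwall's inequality over time $h$ gives $r^+=O(r^2)$.
\end{proof}

The complete controller follows the rule of Theorem~\ref{thm:outer} until
$t_*$. From then on it uses the threshold
$\vartheta(t)=\epsilon e^{-t}/8$. At $t_*$, and at the end of each cycle,
it starts a cycle if $|x|\ge\vartheta$. Otherwise it \emph{pauses} with
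$u=0$. A pause that starts at $t_k$ ends at
$\inf\{t\ge t_k+\tau:|x(t)|\ge\vartheta(t)\}$, and a cycle follows.

\begin{theorem}[Residual at a given dwell time]\label{thm:main}
Let Assumptions~\ref{as:plant}--\ref{as:rank} hold, and fix $T>T_\sigma$
and $T'\in(0,T-T_\sigma)$. There are $\delta,\tau_0,\epsilon_0,C>0$,
independent of $f$, $x(0)\in X_0$, and $\hat u$, with the following
property. Let $0<\tau\le\tau_0$ and $\epsilon\le\epsilon_0$, and suppose
that either
\begin{itemize}
\item[(a)] $f\in\F_1(L)$ and $\epsilon\ge\tau^{T'/(q\tau)}$, or
\item[(b)] $f\in\F_2(L)$, $q=n+1$, and
$\epsilon\ge\exp(-2^{T'/(q\tau)})$.
\end{itemize}
Then the state stays in $\Omega$, $|u|\le C$, all inter-event times are at
least $\tau$, and
\begin{equation}\label{eq:main}
|x(t)|\le\epsilon e^{-t}\qquad\text{for all }t\ge T.
\end{equation}
The number of updates in $[0,T]$ is at most $C\log(1/\epsilon)$ in case (a)
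and $C\log\log(1/\epsilon)$ in case (b). Every later interval of unit
length contains at most $C$ updates.
\end{theorem}

\begin{proof}
Reduce $h_0$ so that $C_*h_0\le1/8$ and $\max\{q,L+1\}h_0\le\log2$. Take
$\epsilon_0=h_0^2$ and fix $T''\in(T',T-T_\sigma)$. The radius
$\varrho=\max\{|x|:x\in\Omega,\ V\le\delta/2\}$ tends to zero with
$\delta$. Choose $\delta$ so that
\[
\varrho\le h_0^2,\qquad T_\sigma+2q\sqrt\varrho+T''<T.
\]
Take $\tau_0\le h_0$ small enough for Theorem~\ref{thm:outer}, and so small
that every $\tau\le\tau_0$ satisfies
\[
T_\sigma+2q\sqrt\varrho+T''+q\tau\le T,\qquad
C_*\tau\le\tau^{T'/T''},\qquad \tau<e^{-T}/8.
\]

From $t_*$ until the first pause, cycles run consecutively. By
Lemma~\ref{lem:cycle}, their starting radii satisfy $r_0\le\varrho$ and
$r_{j+1}\le r_j/8$. Those with $r_j>\tau^2$ last at most
$q\sqrt\varrho/(1-8^{-1/2})\le2q\sqrt\varrho$ in total. All later ones have
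$h=\tau$.

Suppose that $J=\lceil T''/(q\tau)\rceil$ of these later cycles are run.
They end by time $T$. The radius is then at most
\[
\tau^2(C_*\tau)^J\le\tau\epsilon\quad\text{in case (a)},\qquad
(C_*\tau^2)^{2^J}\le(\tau/e)^{2^J}\le\tau\epsilon\quad\text{in case (b)},
\]
where (b) uses $C_*r^+\le(C_*r)^2$. Since $\tau\epsilon<\vartheta(T)$, a
pause starts no later than $T$.

During a pause, $|x|/\vartheta$ starts below $1$ and grows at exponential
rate at most $L+1$. As $(L+1)\tau\le\log2$, we have $|x|\le2\vartheta$
throughout the pause. The following cycle, if there is one, starts with
$r\le2\vartheta\le h_0^2$ and lasts at most $\log2$. During it $\vartheta$
falls by at most a factor $2$, so
$|x(t)|\le2r\le8\vartheta(t)=\epsilon e^{-t}$. At its end
$|x|\le r/8\le\vartheta/2$. Hence another pause starts, and it lasts at
least $(\log2)/(L+1)$. Induction proves \eqref{eq:main} and bounds the
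update rate after the first pause.

There are at most $N_0$ updates before $t_*$. Each cycle before the first
pause has $r_j\ge\vartheta(T)$. On the other hand $r_j\le8^{-j}$, and in
case (b) $C_*r_j\le8^{-2^j}$. This gives the counts on $[0,T]$. The
remaining claims follow from Theorem~\ref{thm:outer},
Lemma~\ref{lem:cycle}, and $h\ge\tau$.
\end{proof}

\subsection{Lower Bounds for Arbitrary Causal Controllers}

\begin{theorem}[Unavoidable residual]\label{thm:lower}
Let $n\ge2$, let $g$ be constant, and fix $x(0)\ne0$, $T,L>0$, and an
integer $s\ge1$. There is $c\in(0,1)$, depending only on $s,T,L,|x(0)|$,
with the following property. For every $\tau\in(0,T]$ and every causal
controller on $\F_s(L)$ with dwell time $\tau$, some $C^\infty$ drift
$f\in\F_s(L)$ gives
\[
\max_{T\le t\le T+\tau}|x(t)|\ge
(c\tau/T)^{(6s+3)(1+s+\cdots+s^{N-1})},
\qquad N=\lfloor T/\tau\rfloor+1.
\]
\end{theorem}

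We first reduce to the plane. Rescale time so that $T=1$, which replaces
$L$ by $TL$ and $\tau$ by $\tau/T$. Rotate coordinates so that $x(0)$ lies
in the plane of $z=x_1+\ii x_2$. We use drifts that depend only on $z$ and
whose other components vanish. Then $\dot z=f(z)+w_k$ between updates,
where $w_k$ is the planar component of $gu_k$.

Put $\omega=\min\{1/100,L/2\}$. Call a planar drift \emph{rotational} if
\[
f(z)=\ii\omega z+p(z),\qquad p\in C^1,\quad \|Dp\|\le\omega/2.
\]
This class is preserved by rotations of the plane, and $\|Df\|\le2\omega$.
An \emph{orbit} is a solution of $\dot\gamma=f(\gamma)+w$ with constant
input $w$. From $\ddot\gamma=Df\,\dot\gamma$ we get
\begin{equation}\label{eq:straight}
|\dot\gamma(t)-\dot\gamma(t')|\le\tfrac1{10}|\dot\gamma(t')|
\qquad\text{for }|t-t'|\le2.
\end{equation}
So orbits are nearly straight. The rotation nevertheless curves them enough
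that a moving orbit can follow another only by using almost the same input.

\begin{lemma}[Rigidity of orbits]\label{lem:rigid}
Let $\gamma,\eta$ be orbits of a rotational drift with inputs $w,w'$. Let
$\rho>0$ and $0<\lambda\le1$. If the set
$\{t\in[0,2]:\dist(\gamma(t),\eta([0,1]))\le\rho\}$ has measure greater
than $3\lambda$, then
\[
\min\{|\dot\gamma(0)|,\,|w-w'|\}\le200Q,\qquad
Q:=\frac{\rho}{\omega\lambda^2}.
\]
\end{lemma}

\begin{proof}
Write $v=|\dot\gamma(0)|$, $v'=|\dot\eta(0)|$, and $\tilde w=w-w'$. Assume
$v>200Q$, so that $\rho\le10^{-4}v\lambda$. The set in the statement is
compact. A greedy choice gives points $\ell_1<\dots<\ell_4$ in it with gaps
at least $\lambda$. Pick $\ell_j'\in[0,1]$ with
$|\gamma(\ell_j)-\eta(\ell_j')|\le\rho$.

Put $\Delta=\ell_4-\ell_1$ and $Z=\eta(\ell_4')-\eta(\ell_1')$. By
\eqref{eq:straight},
\begin{equation}\label{eq:chord}
|Z-\Delta\dot\gamma(0)|\le0.11\Delta v.
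\end{equation}
In particular $1.1v'\ge|Z|\ge0.89\Delta v$, so $v'>2\rho$. Rotate the plane
so that $\dot\eta(0)=v'$. By \eqref{eq:straight}, $\eta([-1,2])$ is the
graph of a $C^2$ function $\varphi$ with $|\varphi'|\le1/9$. Its domain is
an interval containing all points within $\rho$ of $\re\eta([0,1])$. Since
$\ddot\eta=\ii\omega\dot\eta+Dp\,\dot\eta$,
\begin{equation}\label{eq:convex}
\varphi''=\frac{\im(\overline{\dot\eta}\,\ddot\eta)}{(\re\dot\eta)^3}
\ge\frac{\omega|\dot\eta|^2}{2(\re\dot\eta)^3}\ge\frac\omega{3v'}.
\end{equation}
The chord $Z$ has slope at most $1/9$ in absolute value, so
$|\re Z|\ge0.88\Delta v$. By \eqref{eq:chord} and \eqref{eq:straight}, the
function $\xi=\re\gamma$ has $|\dot\xi|\ge v/2$ on $[0,2]$. It is monotone,
and so stays in the domain of $\varphi$ on $[\ell_1,\ell_4]$.

On that interval define the vertical gap and a real linear functional by
\[
d(t)=\im\gamma(t)-\varphi(\xi(t)),\qquad
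\Lambda_t(y)=\im y-\varphi'(\xi(t))\re y.
\]
Then $|d(\ell_j)|\le10\rho/9$. The point $P=\gamma-\ii d$ lies on $\eta$,
so $\Lambda_t(f(P)+w')=0$. Therefore
\[
\dot d=\Lambda_t(f(\gamma)+w)=\beta d+\Lambda_t(\tilde w),\qquad
\beta=\Lambda_t\Bigl(\int_0^1Df(P+\ii yd)[\ii]\,dy\Bigr).
\]
Here $\beta$ is continuous and $|\beta|\le3\omega$. The integrating factor
$\kappa=\exp(-\int_{\ell_1}^t\beta)$ lies in $[e^{-0.06},e^{0.06}]$, and
$(\kappa d)'=\kappa\Lambda_t(\tilde w)$. The mean value theorem gives
$t_-\in(\ell_1,\ell_2)$ and $t_+\in(\ell_3,\ell_4)$ with
\[
|\Lambda_{t_\pm}(\tilde w)|\le3\rho/\lambda.
\]
Subtract these two values, and use \eqref{eq:convex} and
$|\xi(t_+)-\xi(t_-)|\ge v\lambda/2$. This gives
$|\re\tilde w|\le36Qv'/v$. Also
$|\im\tilde w|\le3\rho/\lambda+|\re\tilde w|/9$, so
$|\tilde w|\le Q+40Qv'/v$.

Finally, $0.9v'\le|\dot\eta(\ell_1')|\le1.1v+|\tilde w|+2\omega\rho$,
whence $v'\le2(v+|\tilde w|)$. Using $v>200Q$ we obtain
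$|\tilde w|\le81Q+0.4|\tilde w|$, and so $|\tilde w|\le200Q$.
\end{proof}

\begin{lemma}[Deflection]\label{lem:deflect}
Let $\gamma$ be an orbit of a rotational drift $f$, let $t^\circ\in[0,2]$,
and let $0<\alpha\le v:=|\dot\gamma(t^\circ)|$. For a smooth
$\chi:\mathbb C\to[0,1]$, put
$\tilde f=f+\alpha\chi\,\ii\dot\gamma(t^\circ)/v$. Replacing $f$ by
$\tilde f$, with the initial point and input fixed, moves any orbit by at
most $3\alpha$ on $[0,2]$. The orbit $\tilde\gamma$ obtained from $\gamma$
satisfies
\[
|\tilde\gamma(t)-\gamma(t^\circ)|\ge
\frac\alpha2\int_0^{t^\circ}\chi(\tilde\gamma(t'))\,dt'
\qquad\text{for all }t\in[0,2].
\]
\end{lemma}

\begin{proof}
Rotate so that $\dot\gamma(t^\circ)=v$. The function
$H(t)=\alpha\int_0^t\chi(\tilde\gamma)$ is nondecreasing and
$\alpha$-Lipschitz. Gronwall's inequality gives
$|\tilde\gamma-\gamma|\le e^{4\omega}H\le3\alpha$, and the same argument
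applies to any other orbit. Integrating the difference of the two equations
gives $|\tilde\gamma-\gamma-\ii H|\le4\omega e^{4\omega}H\le H/10$.

Together with \eqref{eq:straight}, this shows that
$\tilde\gamma(t)-\gamma(t^\circ)$ differs from $(t-t^\circ)v+\ii H(t)$ by
at most $\frac1{10}(|t-t^\circ|v+H(t))$. Since
$1/\sqrt2-1/10>1/2$ and $v\ge\alpha$,
\[
|\tilde\gamma(t)-\gamma(t^\circ)|
\ge\tfrac12\bigl(|t-t^\circ|v+H(t)\bigr)\ge\tfrac12H(t^\circ).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\|p\|_s=\max_{0\le j\le s}\sup\|D^jp\|$. For a nonempty closed set
$K$ and $\rho\le1$, mollify the indicator of $\{\dist(\cdot,K)\ge\rho/4\}$
with a kernel of radius $\rho/8$. The result $\chi_{K,\rho}$ takes values
in $[0,1]$, vanishes near $K$, and equals $1$ at distance at least $\rho/2$
from $K$. It satisfies $\|\chi_{K,\rho}\|_s\le C_s\rho^{-s}$, where
$C_s\ge1$ depends only on $s$.

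Set $\theta=\tau/N$, $\lambda=\theta/(6N)$, $r_0=\min\{1,|z(0)|\}$, and
\begin{equation}\label{eq:rec}
\rho_k=\frac{\omega\lambda^2r_k}{2000},\qquad
\alpha_k=\frac{\omega\rho_k^s}{2NC_s},\qquad
r_{k+1}=\frac{\alpha_k\theta}8.
\end{equation}
Note that $r_{k+1}\le\alpha_k\le\rho_k/200\le r_k/200$. We construct smooth
drifts $f_k=\ii\omega z+p_k$ with the following property.

\smallskip\noindent
$(\mathrm P_k)$: We have $p_k(0)=0$ and $\|p_k\|_s\le k\omega/(2N)$. Under
$f_k$, the updates $t_0,\dots,t_{k-1}$ occur in $[0,1]$. For $j<k$, the
$f_k$-orbit $\gamma_j$ with $\gamma_j(0)=z(t_j)$ and input $w_j$ satisfies
\begin{equation}\label{eq:avoid}
|\gamma_j(t)|\ge r_k\qquad\text{for }(j+1)\theta\le t\le2.
\end{equation}

At most $N$ updates fit in $[0,1]$, so $k\le N$. Hence $f_k$ is rotational
and belongs to $\F_s(L)$. Property $(\mathrm P_0)$ holds with $p_0=0$.

Assume $(\mathrm P_k)$, and suppose that under $f_k$ there is a further
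update $t_k\le1$. Then $k<N$. Also $|z(t_k)|\ge r_k$; for $k\ge1$ this
follows from \eqref{eq:avoid} and $k\theta\le\tau\le t_k-t_{k-1}\le1$. Let
$\gamma$ be the orbit from $z(t_k)$ with input $w_k$. If
$|\gamma|\ge r_{k+1}$ on $[(k+1)\theta,2]$, take $f_{k+1}=f_k$.

Otherwise choose $t^\circ$ in that interval with
$|\gamma(t^\circ)|<r_{k+1}$. The orbit travels at least $r_k/2$ in time at
most $2$. By \eqref{eq:straight}, its speed exceeds $r_k/5$ throughout
$[0,2]$. Put
\[
I=[t^\circ-(k+1)\theta,\ t^\circ-k\theta],\qquad
K=\{0,z(t_k)\}\cup\bigcup_{j<k}\gamma_j([0,1]).
\]
We claim that $\dist(\gamma(t),K)>\rho_k$ on a subset of $I$ of measure at
least $\theta/2$.

Suppose that, for some $j<k$, the orbit $\gamma$ is within $\rho_k$ of
$\gamma_j([0,1])$ on a subset of $I$ of measure greater than $3\lambda$.
Lemma~\ref{lem:rigid} applies with $200Q=r_k/10$, so $|w_k-w_j|\le r_k/10$.
Choose $t\in I$ and $t'\in[0,1]$ with $|\gamma(t)-\gamma_j(t')|\le\rho_k$.
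Follow both orbits for the time $\Delta=t^\circ-t\in[k\theta,1]$.
Gronwall's inequality gives
\[
|\gamma_j(t'+\Delta)|\le|\gamma(t^\circ)|+e^{2\omega}(\rho_k+r_k/10)<r_k.
\]
This contradicts \eqref{eq:avoid}, because $(j+1)\theta\le t'+\Delta\le2$.
So each old arc accounts for measure at most $3\lambda$.

By \eqref{eq:straight} and the speed bound, each of the two points
$0,z(t_k)$ accounts for measure at most $12\rho_k/r_k\le\lambda$. The total
is at most $3(k+1)\lambda\le\theta/2$, and the claim follows.

Let $f_{k+1}$ be the drift given by Lemma~\ref{lem:deflect} with
$\chi=\chi_{K,\rho_k}$ and $\alpha=\alpha_k$. The added term vanishes near
$K$ and has norm at most $\omega/(2N)$. Since $K$ contains $z([0,t_k])$,
causality leaves $(t_j,w_j)$ and $z(t_j)$ unchanged for $j\le k$. Each old
orbit moves by at most $3\alpha_k\le r_k/2$, so it satisfies
\eqref{eq:avoid} with $r_{k+1}$.

For the new orbit, $3\alpha_k\le\rho_k/2$ and the claim show that
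$\chi(\tilde\gamma)=1$ on a subset of $[0,t^\circ]$ of measure at least
$\theta/2$. By Lemma~\ref{lem:deflect},
\[
|\tilde\gamma(t)|\ge\alpha_k\theta/4-r_{k+1}=r_{k+1}\qquad(0\le t\le2).
\]
This proves $(\mathrm P_{k+1})$.

The construction stops at some $k\in\{1,\dots,N\}$ for which $t_{k-1}$ is
the last update in $[0,1]$ under $f_k$. Its input is held at least until
$\bar t=\max\{1,t_{k-1}+\tau\}\le1+\tau$. Since
$\tau\le\bar t-t_{k-1}\le1$, inequality \eqref{eq:avoid} gives
$|x(\bar t)|\ge r_k\ge r_N$.

Finally, $N\le2/\tau$ gives $\theta\ge\tau^2/2$ and $\lambda\ge\tau^3/24$.
By \eqref{eq:rec}, $r_{k+1}\ge c'\tau^{6s+3}r_k^s$, where $c'>0$ depends
only on $s,\omega$. Put $\Sigma=1+s+\dots+s^{N-1}$. Iterating, and using
$s^N\le s\Sigma$ and $r_0\le1$, gives
$r_N\ge(c'r_0^s\tau^{6s+3})^\Sigma$, as required.
\end{proof}

Define the best guaranteed residual by
\[
E_s(\tau)=\inf\ \sup_{f\in\F_s(L),\ x(0)\in X_0}\ \sup_{t\ge T}|x(t)|,
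\]
where the infimum is over causal controllers with dwell time $\tau$.

\begin{corollary}[Optimal orders]\label{cor:sharp}
Let Assumptions~\ref{as:plant} and~\ref{as:feas} hold with $n\ge2$ and $g$
constant, and fix any $T>0$. As $\tau\to0$,
\begin{align*}
(1-o(1))\frac T\tau\log\frac1\tau&\le\log\frac1{E_1(\tau)}
\le(9+o(1))\frac T\tau\log\frac1\tau,\\
\Bigl(\frac{\log2}{n+1}-o(1)\Bigr)\frac T\tau&\le\log\log\frac1{E_s(\tau)}
\le(\log s+o(1))\frac T\tau\qquad(s\ge2).
\end{align*}
Hence, as $\epsilon\to0$, $\sup\{\tau:E_s(\tau)\le\epsilon\}$ has order
$T\log\log(1/\epsilon)/\log(1/\epsilon)$ for $s=1$ and
$T/\log\log(1/\epsilon)$ for $s\ge2$.
\end{corollary}

\begin{proof}
The right-hand inequalities follow from Theorem~\ref{thm:lower}. For the
left-hand ones, apply Theorem~\ref{thm:main} with $\hat u=0$, taking $q=1$
if $s=1$ and $q=n+1$ otherwise. This controller is causal. Large gains
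$a,b$ make $T_\sigma$ arbitrarily small, so any $T'<T$ is allowed.
Inverting the bounds gives the last statement, since $E_s$ is
nondecreasing.
\end{proof}

Without a uniform dwell time, exact convergence still cannot be guaranteed.

\begin{theorem}[No exact Zeno-free convergence]\label{thm:zeno}
Let $n\ge2$, let $g$ be constant, and fix $x(0)\ne0$, $T,L>0$, and an
integer $s\ge1$. For every Zeno-free causal controller on $\F_s(L)$, some
$f\in\F_s(L)$ gives $x(t)\ne0$ for all $t\in[0,T]$.
\end{theorem}

\begin{proof}
Use the same planar reduction and start from $f_0=\ii\omega z$. We build
rotational drifts $f_k$ and increasing compact sets $K_k\not\ni0$. Under
$f_k$, the first $k$ updates occur in $[0,1]$, and the interior of $K_k$
contains $z(0)$ and the corresponding arcs $\gamma_j([0,2])$, $j<k$.
Moreover, $f_{k+1}=f_k$ on $K_k\cup\{0\}$ and
$\|f_{k+1}-f_k\|_s\le\omega2^{-k-2}$.

Suppose that $f_k$ produces a further update $t_k\le1$, with orbit
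$\gamma$. If $\gamma([0,2])$ avoids $0$, take $f_{k+1}=f_k$. Otherwise let
$t^\circ>0$ be its first zero. Shortly before $t^\circ$, the orbit passes
through a point outside $K_k\cup\{0\}$. Take a smooth bump $\chi$ that
equals $1$ near this point and has compact support disjoint from
$K_k\cup\{0\}$. For small $\alpha$, Lemma~\ref{lem:deflect} gives a drift
$f_{k+1}$ that meets the norm bound and has
$\int_0^{t^\circ}\chi(\tilde\gamma)>0$. Hence $\tilde\gamma([0,2])$ avoids
$0$. The old arcs and the updates through $t_k$ are unchanged. In either
case, enlarge $K_k$ by a compact neighborhood of the new arc that avoids
$0$.

If the construction never stopped, the limit of the $f_k$ would belong to
$\F_s(L)$ and agree with $f_k$ on $K_k$ for every $k$. By causality it
would produce infinitely many updates in $[0,1]$. So the construction
stops, and the last $f_k$ has $z(t)\ne0$ on $[0,1]$.
\end{proof}

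\begin{remark}
The condition $n\ge2$ is needed. If $g\ne0$ is constant, a scalar state can
be pushed to the origin by one constant input, which is switched off on
arrival. Note also that Definition~\ref{def:causal} covers replay of data
from the current run. It does not cover data recorded from the same plant
before time $0$. Theorems~\ref{thm:outer} and~\ref{thm:main} allow such
data but do not need them.
\end{remark}

\subsection{An Analytical Example}

The example of \cite{VBD} has $n=3$, $g=I_3$, a smooth drift,
$V=|x|^2/2$, and $\psi(v)=2v^{3/4}+v^{3/2}$. The constant $\Delta_T$
constructed there exceeds $b=1$ for every choice of triggering parameters.

Let $\Omega$ be a ball about the origin. On it the drift agrees with a
member of some $\F_2(L)$. Take $\sigma=1/5$, so that $T_\sigma=5$.
Theorem~\ref{thm:outer} gives any prescribed accuracy from $t=5$ on.
Theorem~\ref{thm:main}(b), with $T=7$ and $T'=1$, gives for all
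sufficiently small $\tau$
\[
|x(t)|\le\exp\bigl(-2^{1/(4\tau)}-t\bigr)\qquad(t\ge7).
\]
This holds for any identifier basis and any critic weights, with an input
bound independent of $\tau$. These statements follow from the theorems; no
simulation is reported.

\section{Conclusion}

With exact measurements, a Lipschitz bound, and the feasibility condition
of \cite{VBD}, identification and critic errors need not limit the accuracy
reached by the state in fixed time. For constant input matrices and
$n\ge2$, the limit for causal controllers is set by the dwell time and the
smoothness of the drift, and Corollary~\ref{cor:sharp} determines the best
dwell time up to a constant factor. The exact constants remain open. We do
not treat measurement noise, and we do not claim that the corrected input
minimizes the inverse-optimal cost.

\end{document}
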